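\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\LARGE \bf No Preset Number of Steps Suffices for Quantized Leader Election\\ in Anonymous Digraphs of Diameter at Most Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader election in anonymous synchronous directed networks whose nodes know a bound $D'$ on the diameter and send one of $M$ symbols per link and step.
The network size algorithm of Rikos, Charalambous, Hadjicostis and Johansson starts with an election whose duration is fixed in advance.
We ask whether any protocol can meet such a deadline for all network sizes, and we prove that none can when $D'\geq 9$.
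For fixed $M$ and any fixed positive success probability, networks with at most $n$ nodes require $(\frac12-o(1))\log_M\log n$ steps.
This holds even with port numbers, known degrees, private randomness and unlimited local computation.
We also give an algorithm that needs no information on $n$ and, with probability at least $1-\varepsilon$, elects a leader and stops within $O(D'\lceil\log_M (D'+2)\rceil+\log_M(\varepsilon^{-1}\log n))$ steps, for $\varepsilon\leq 1/3$.
When $n>D'\geq9$ and $D'$ is at most a fixed power of $M$, we show that this is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Many finite-time algorithms for multi-agent systems need one distinguished node.
An example is the algorithm of Rikos, Charalambous, Hadjicostis and Johansson \cite{RCHJ} for computing the size of a directed network with quantized messages, where a leader is used to decide when to stop.
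The leader is chosen by $U_v$ runs of $\max$-consensus on random quantized values, and each run lasts $D'$ steps, where $D'$ is a known bound on the diameter.
Since the size is the quantity to be computed, $U_v$ ought not to depend on it, and \cite{RCHJ} suggests that $U_v$ can be preset irrespective of the network.
For that particular election rule, a fixed $U_v$ fails on large networks (see Section~\ref{sec:preset}).
The question remains whether a better rule would succeed.

Randomization is necessary for election in general anonymous networks \cite{Angluin,ItaiRodeh}.
With unbounded messages, $D'$ steps suffice for any fixed error probability: the nodes draw geometrically distributed identifiers, in the spirit of \cite{AfekMatias}, and compute the maximum.
Time proportional to the diameter is also necessary \cite{Kutten}.
With messages of constant size, undirected networks of diameter $D$ with $O(\log n)$-bit identifiers admit election in $O(D+\log n)$ steps \cite{Casteigts}, even by beeping \cite{Dufoulon}.
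Recent work on anonymous networks with such weak communication includes \cite{Vacus,Blanc}.
The matching $\Omega(\log n)$ bounds in \cite{Casteigts,Ghaffari} concern deterministic algorithms or errors that are polynomially small in $n$.
On a single shared channel with collision detection, the optimal expected time is $\Theta(\log\log n)$ \cite{Willard,Newport}.
This is the result closest to ours, but its lower bound rests on the fact that stations cannot count one another.
In a point-to-point network every node knows its degrees and reads each link separately.
A complete digraph then elects a leader in constant expected time, and the center of a star elects itself.
Moreover, every network of bounded diameter has a node that receives polynomially many symbols per step.
We know of no earlier lower bound that grows with $n$ for point-to-point networks when the diameter and the error probability are both fixed.

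\textbf{Main Contributions.}
We answer the question for anonymous synchronous digraphs with $M$-symbol messages and $D'\geq9$.
\begin{itemize}
\item We prove that no deadline is independent of the size.
For every $p>0$, every $T$-step protocol succeeds with probability at most $p$ on some digraph of diameter at most $9$ whose size is at most doubly exponential in $T$.
The same is true if any bounded number of leaders is tolerated; see Theorem~\ref{thm:lower}, which is our main result.
\item We give an election algorithm that uses neither $U_v$ nor any information on $n$, and in which all nodes stop simultaneously.
For fixed $D'$, $M$ and error probability it takes $O(\log\log n)$ steps, whereas the rule in \cite{RCHJ} needs $\Omega(\log n)$; see Algorithm~\ref{alg} and Theorem~\ref{thm:upper}.
\item For $n>D'\geq9$ and error $\varepsilon\leq1/3$, we show that the optimal number of steps is $\Theta(D'+\log_M(\varepsilon^{-1}\log n))$, provided that $D'$ is at most a fixed power of $M$.
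For larger $D'$, our bounds differ by a factor $\lceil\log_M D'\rceil$ in the term $D'$; see Theorem~\ref{thm:optimal}.
\end{itemize}

The algorithm combines known ideas: geometric identifiers \cite{AfekMatias}, self-delimiting codes \cite{Elias}, and the digit-by-digit spreading with corrections that \cite{Casteigts} developed for undirected networks.
The lower bound borrows three tools: enumerating the transcripts on a small cut \cite{KN}, hiding a small shift under binomial noise \cite{Dwork}, and the observation from shared channels that one transmission probability suits only a few population scales \cite{Willard}.
Its new ingredient is a network whose diameter is kept small by a hub that cannot recognize itself.

\section{Notation and Preliminaries}

Logarithms without a subscript have base $2$.
For an alphabet $\Sigma$, we write $\Sigma^t$ for the set of words of length $t$.
Words are ordered lexicographically, and a proper prefix of a word is smaller than the word.
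By $\Bin(c)$ we denote the number of heads in $c$ fair coin tosses.
Distances between probability laws are total variation distances.

\textbf{Graph-Theoretic Notions.}
A \emph{network} is a strongly connected digraph with at least two nodes and without self-edges or parallel edges.
At each node, the incoming edges and the outgoing edges are locally numbered by \emph{ports}.
The diameter is the largest directed distance from one node to another.

\textbf{Node Operation.}
Nodes have no identifiers, start together and run the same protocol.
Each knows its in-degree and out-degree and has its own independent random tape.
At step $t=1,2,\dots$, it emits on every outgoing port a symbol from an alphabet $\Sigma$ of size $M\geq2$.
Silence, if allowed, counts as a symbol.
The symbols may differ between ports.
They are arbitrary measurable functions of the node's degrees, its tape, and what it received on each port before step $t$.
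In a \emph{$T$-step protocol}, each node decides in the same manner after step $T$ whether it is a leader.

\subsection{Election with a Preset Number of Runs}\label{sec:preset}

In \cite[Algorithm~2A]{RCHJ}, every remaining candidate draws a fresh value in each of $U_v$ runs and survives if its value is the largest.
If the values are uniform over $M$ levels, this amounts to taking the maximum of $n$ uniform samples from $\rho=M^{U_v}$ levels.
The leader is unique with probability
\begin{equation}\label{eq:preset}
\frac n\rho\sum_{i=1}^{\rho}\Big(1-\frac i\rho\Big)^{n-1}\leq\frac{n/\rho}{e^{(n-1)/\rho}-1}.
\end{equation}
For a fixed network the left side tends to one as $U_v$ grows, as stated in \cite{RCHJ}.
A constant success probability, however, requires $U_v\geq\log_M n-O(1)$.

\subsection{Binomial Noise}

\begin{lemma}\label{lem:bin}
The distance from $\Bin(c)$ to each of $\Bin(c)+1$ and $\Bin(c+1)$ is at most $(c+1)^{-1/2}$.
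\end{lemma}
\begin{proof}
By unimodality, the first distance equals $2^{-c}\binom{c}{\lfloor c/2\rfloor}$, which is at most $(c+1)^{-1/2}$.
The law of $\Bin(c+1)$ is the equal mixture of those of $\Bin(c)$ and $\Bin(c)+1$.
\end{proof}

We apply the lemma to vectors with independent binomial coordinates, changing one coordinate by one unit at a time.

\section{Problem Formulation}

Let $T^*=T^*(n,D',M,\varepsilon)$ be the least $T$ for which some $T$-step protocol produces exactly one leader, with probability at least $1-\varepsilon$, on every network with at most $n$ nodes and diameter at most $D'$.
The protocol may depend on all four parameters.
We address two problems.

\textbf{P1.} Decide whether $T^*$ stays bounded as $n\to\infty$ with $D'$, $M$ and $\varepsilon$ fixed.

\textbf{P2.} Find the order of $T^*$, and attain it with an algorithm that has no information on $n$.

\section{Distributed Leader Election without a Preset Deadline}

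We begin with the algorithmic part of \textbf{P2}.

\begin{assum}\label{as:diam}
The nodes share an integer upper bound $D'$ on the diameter and an error level $\varepsilon\in(0,1)$.
\end{assum}

Fix a design integer $\nu\geq1$, and put
\[
h=\lceil\log_M(D'+2)\rceil,\qquad \beta=M^{\nu h}.
\]
Time is divided into \emph{frames} of $(\nu+1)h$ steps.
Since $M^{(\nu+1)h}\geq(D'+2)\beta$, one frame can carry either an idle message or a pair from $\{0,\dots,D'\}\times\{0,\dots,\beta-1\}$.

\textbf{Initialization.}
Each node draws a geometric integer and encodes it as follows.
Suppose that $g\geq1$ has $\ell$ digits in base $\beta$, and that $\ell$ has $\ell'$ digits.
Then $\mathrm{code}(g)$ consists of $\ell'$ ones, a zero, the digits of $\ell$, and the digits of $g$, most significant digits first.
This code is strictly increasing, and no codeword is a prefix of another.

\textbf{Iteration - Step 1. Spreading the Largest Codeword:}
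Node $v_j$ keeps the largest word $s_j$ that it has seen, and the word $u_j$ that it has announced so far.
In each frame it repairs the first position at which $u_j$ disagrees with $s_j$.
This position lags the frame number by at most $D'$, so the node transmits the lag in place of the position.

\textbf{Iteration - Step 2. Distributed Stopping:}
After frame $f$, the first $f-D'$ digits of $s_j$ are final.
The node stops as soon as they contain a complete codeword.

\begin{algorithm}[t]
\caption{Self-Timed Quantized Leader Election}\label{alg}
\textbf{Input:} $D'$, $M$, $\varepsilon$, $\nu$.\\
\textbf{Initialization:} Node $v_j$ draws an exponential variable $Z_j$ of mean $1$ and sets $x_j=\mathrm{code}(\lceil 2Z_j/\varepsilon\rceil)$ and $s_j=x_j$.
It sets $u_j$, and one buffer per incoming port, to the empty word.\\
\textbf{Iteration:} In frame $f=1,2,\dots$, node $v_j$ acts as follows.
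\begin{enumerate}
\item If $u_j=s_j$, it broadcasts the idle message.
Otherwise, let $k-1$ be the length of the longest common prefix of $u_j$ and $s_j$.
It replaces $u_j$ by the first $k$ digits of $s_j$ and broadcasts $(f-k,a)$, where $a$ is the $k$th digit.
\item For each pair $(d,a)$ received, it shortens the buffer of that port to $f-d-1$ digits and appends $a$.
\item It replaces $s_j$ by the largest among $s_j$ and its buffers.
\item If $s_j$ is a codeword of length at most $f-D'$, it stops.
\end{enumerate}
\textbf{Output:} Node $v_j$ is a leader if and only if $s_j=x_j$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} under Assumption~\ref{as:diam} on a network with $n$ nodes.
Then all nodes stop at the same step.
Let $\Gamma=\lceil(2/\varepsilon)\ln(2n/\varepsilon)\rceil$ have $\ell$ digits in base $\beta$, and let $\ell$ have $\ell'$ digits.
With probability at least $1-\varepsilon$, there is exactly one leader and the number of steps is at most
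\begin{equation}\label{eq:time}
(\nu+1)\,h\,(D'+\ell+2\ell'+1).
\end{equation}
For $\nu=1$, this is at most $2h(D'+4)+6\log_M\Gamma$.
For fixed $D',M,\varepsilon,\nu$, it is $(1+1/\nu+o(1))\log_M\log n$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:A}.
\end{proof}

\begin{remark}
Because the nodes stop together, Algorithm~\ref{alg} can take the place of the election in the initialization of \cite[Algorithm~2]{RCHJ}.
The constant $U_v$ is then no longer needed.
\end{remark}

\section{A Lower Bound for Every Protocol}

We now show that the dependence on $n$ cannot be removed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $M\geq2$ and $T,K\geq1$ be integers, and let $0<p<1$.
For every $T$-step protocol with $M$ symbols, there is a network of diameter at most $9$ whose number of nodes $n$ satisfies
\begin{equation}\label{eq:size}
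\log n\leq \frac{C}{p}\,M^{2T}\Big(T^2\log M+\log\frac Kp\Big),
\end{equation}
and on which the number of leaders lies in $\{1,\dots,K\}$ with probability at most $p$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:B}.
\end{proof}

The idea is as follows.
We build networks of levels $m=1,2,\dots$ out of groups of nodes called cells.
Level $m$ contains many copies of every cell of level $m-1$, each with enough of its surroundings to behave like the original for $T$ steps.
Whatever has a non-negligible chance of happening at one level therefore happens many times at the next, and this includes becoming a leader.
To keep the diameter small, we join every cell to a new hub by one edge in each direction.

The hub might notice these edges and elect itself.
To prevent this, every copied cell also feeds the hub through a thick bundle of edges of random size.
A word that is frequent in some bundle arrives with so much binomial noise that its occurrences on the single edges are invisible.
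Hence the hub can notice only a word that is new at its level.
For a given behavior of the hub, each word is new at one level at most.
There are $O(M^T)$ words, and the hub speaks through one edge with $M^T$ possible transcripts.
So only $O(M^{2T})$ levels are favorable to the protocol.

The two theorems, together with two elementary bounds, answer \textbf{P1} for $D'\geq9$ and answer \textbf{P2} when, in addition, $D'\leq M^{O(1)}$.

\begin{theorem}\label{thm:optimal}
There are absolute constants $c_1,c_2>0$ such that, for $n>D'\geq9$, $M\geq2$ and $0<\varepsilon\leq1/3$,
\begin{align*}
T^*&\geq c_1\Big(D'+\log_M\frac{\log n}{\varepsilon}\Big),\\
T^*&\leq c_2\Big(D'\lceil\log_M D'\rceil+\log_M\frac{\log n}{\varepsilon}\Big).
\end{align*}
If $D'$, $M$ and $\varepsilon$ are fixed in these ranges and $n\to\infty$, then
\[
\tfrac12-o(1)\leq\frac{T^*}{\log_M\log n}\leq1+o(1).
\]
\end{theorem}
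\begin{proof}
The proof is in Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
A preset deadline does not even allow the candidates to be thinned to a subpolynomial number.
Fix $T$, $M$ and $p$, and let $K$ grow in Theorem~\ref{thm:lower}.
The networks in its proof have more than $K$ nodes.
Thus, for some $\alpha=\alpha(T,M,p)>0$, there are arbitrarily large networks on which the protocol produces either no leader or more than $n^\alpha$ leaders, with probability at least $1-p$.
\end{remark}

\section{Numerical Illustration}

We evaluate the formulas above for parameters taken from the experiments in \cite{RCHJ}; no simulation is involved.
Let $D'=4$ and $M=16$.
With $U_v=5$, that is, with $20$ steps, \cite{RCHJ} observed no failed election on networks of $20$ nodes.
By \eqref{eq:preset}, the same rule succeeds with probability below $10^{-3}$ when $n=10^7$.

For Algorithm~\ref{alg}, take $\nu=1$ and $\varepsilon=0.01$, so that $h=1$ and $\beta=16$.
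For every $n\leq10^{100}$ we have $\Gamma<16^4$.
By \eqref{eq:time}, the algorithm stops within $22$ steps with a unique leader, with probability at least $0.99$.
The growth that Theorem~\ref{thm:lower} forces for $D'\geq9$ is equally slow, so it is a limitation of principle and carries little practical cost.

\section{Conclusions and Future Directions}

In anonymous digraphs with a fixed diameter bound $D'\geq9$ and a fixed alphabet, leader election with fixed error $\varepsilon\leq1/3$ takes $\Theta(\log\log n)$ steps.
No preset deadline works for all sizes, but the nodes can find a deadline of the optimal order without knowing the size.

We leave open the diameters $2$ to $8$, the leading constant between $1/2$ and $1$, and the factor $\lceil\log_M D'\rceil$ for small alphabets.
Our lower bound uses one-way links in an essential manner, and we do not know whether it holds for undirected networks.

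\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:A}

We first analyze the iteration without the stopping rule and with lags of any size allowed.
Each buffer then equals the word $u_i$ of the corresponding in-neighbor.
The word $s_j$ never decreases, and $u_j$ is a prefix of a present or past value of $s_j$.
Hence $u_j\leq s_j$, and the digit $a$ in step~1 exists whenever $u_j\neq s_j$.

Let $x^*$ be the largest codeword drawn, $L$ its length, and $x^*_k$ its prefix of length $k$.
Let $d_j\leq D'$ be the distance to $v_j$ from the set of nodes that drew $x^*$.

\begin{lemma}\label{lem:pipe}
For $1\leq k\leq L$, the word $s_j$ begins with $x_k^*$ from the end of frame $d_j+k-1$ onward, and $u_j$ does so from the end of frame $d_j+k$ onward.
\end{lemma}
\begin{proof}
All words in the algorithm are prefixes of drawn codewords, so they are at most $x^*$.
Every word between $x_k^*$ and $x^*$ begins with $x_k^*$.
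Thus $s_j$ begins with $x_k^*$ forever once $s_j\geq x_k^*$.

We use induction on $d_j+k$.
If $d_j=0$, then $s_j=x^*$ throughout.
Otherwise some in-neighbor $v_i$ has $d_i=d_j-1$, and $u_i$ begins with $x_k^*$ in frame $d_j+k-1$.
Step~3 of that frame gives the claim for $s_j$.
In both cases $u_j$ begins with $x^*_{k-1}$ at the end of that frame.
In the next frame, step~1 corrects digit $k$ if necessary, and afterwards it changes only later digits.
\end{proof}

Consider step~1 of a frame $f\leq D'+L$.
Since $u_j$ grows by at most one digit per frame, $k\leq f$.
By Lemma~\ref{lem:pipe}, $u_j$ and $s_j$ have a common prefix of length at least $f-1-D'$, so $k\geq f-D'$.
All messages therefore fit in a frame.

If the test in step~4 succeeds in a frame $f\leq D'+L$, then $s_j$ is a prefix of $x^*$ by Lemma~\ref{lem:pipe}.
Being a codeword, it equals $x^*$, and so $f=D'+L$.
Conversely, in frame $D'+L$ every node has $s_j=x^*$.
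All nodes thus stop in that frame, and the leaders are those that drew $x^*$.

The gap between the two largest $Z_j$ is exponential with mean $1$.
Two leaders require this gap to be below $\varepsilon/2$, which has probability at most $\varepsilon/2$.
Also, $\max_jZ_j>\ln(2n/\varepsilon)$ has probability at most $\varepsilon/2$.
Outside these events the leader is unique and $L\leq\ell+2\ell'+1$, which proves \eqref{eq:time}.
The last two claims follow from $\ell=1+\lfloor(\log_M\Gamma)/(\nu h)\rfloor$ and $\ell'\leq\min\{\ell,1+\log\ell\}$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:B}

The proof has five parts.
Part~I constructs random networks.
Part~II studies reference systems in which the hub has no special role.
Part~III breaks the feedback through the hub.
Part~IV shows that the hub cannot make use of its role, and Part~V collects the estimates.

Fix the protocol, and set
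\begin{gather*}
\Lambda=M^T,\qquad \delta=\frac{p}{80\,T\Lambda^{5T+7}},\qquad Q=\Big\lceil\frac{4K}{\delta^2}\Big\rceil,\\
\bar m=\lceil4\Lambda^2/p\rceil,\qquad N=(T+1)(2^{T+1}Q)^{\bar m},\\
W=\lceil8N\Lambda/\delta\rceil .
\end{gather*}

\textbf{Part I. The networks.}
A \emph{skeleton} is a finite directed multigraph in which every vertex has two outgoing arcs, numbered $1$ and $2$.
We speak of vertices and arcs in skeletons, and of nodes and edges in networks.
A \emph{ring} consists of $T+1$ vertices in cyclic order, each sending both arcs to its successor.
One of them is called its entry.

Let $S_0$ be a ring.
For $m\geq1$, the skeleton $S_m$ consists of the following.
\begin{itemize}
\item A vertex $r$, called the \emph{hub}, and three rings $R_0,R_1,R_2$.
For $i=1,2$, arc $i$ of the hub leads to the entry of $R_i$.
\item For each vertex $v$ of $S_{m-1}$, $Q$ disjoint copies of the set $U(v)$ of vertices from which $v$ can be reached along at most $T$ arcs.
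Within a copy, every arc from $U(v)\setminus\{v\}$ to $U(v)$ is retained.
The copy of $v$ itself is called a \emph{feeder}, and its first arc leads to $r$.
All remaining arcs of the copy lead to the entry of $R_0$.
\end{itemize}
The union of the copies is the \emph{body}.
By induction, every directed cycle of $S_m$ has length $T+1$.
A vertex of $S_{m-1}$ lies in at most $2^{T+1}-1$ of the sets $U(v)$, and $3T+4\leq Q|S_{m-1}|$.
Hence $|S_m|\leq2^{T+1}Q|S_{m-1}|$, and $|S_m|\leq N$ for $m\leq\bar m$.

For $1\leq m\leq\bar m$, we obtain a random network $G_m$ by replacing each vertex $v$ of $S_m$ with a \emph{cell}.
The cell has a \emph{collector} $a_v$, a \emph{distributor} $b_v$, and $W^4$ \emph{relays}.
There is an edge from $a_v$ to $b_v$, and one from $b_v$ to each relay.
Each relay has a single outgoing edge, wired as follows.
\begin{itemize}
\item In each cell $v\neq r$, one uniformly chosen relay has a \emph{report edge} to $a_r$.
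\item A uniformly random injection assigns a relay of the hub to each vertex $v$, including $r$.
That relay has a \emph{broadcast edge} to $a_v$.
\item Every other relay picks one of the two arcs of its vertex by a fair coin, and is joined to the collector at the head of that arc.
\end{itemize}
The incoming ports of each collector are then numbered uniformly at random.
These choices use independent randomness, separate from the tapes.
Because of the random numbering, the law of a collector's behavior depends only on the multiset of words that it receives.
The size of this multiset is its in-degree.

The digraph $G_m$ has no self-edges or parallel edges.
Every node reaches $a_r$ along at most $4$ edges, and $a_r$ reaches every node along at most $5$.
So $G_m$ is strongly connected with diameter at most $9$.
It has at most $N(W^4+2)$ nodes.
Since $\log Q=O(T^2\log M+\log(K/p))$, it satisfies \eqref{eq:size}.

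\textbf{Part II. Reference systems.}
Let $\varphi$ be a probability law on $\Sigma^T$, and let $m\geq0$.
The \emph{reference system} $I_m(\varphi)$ has the cells of $S_m$, all treated alike.
In each cell, one uniformly chosen relay has an edge that leads nowhere, and the other relays are wired by coins as above.
Each collector $a_v$ has one additional incoming edge, which carries a word $y_v$.
The words $y_v$ are independent with law $\varphi$.
Incoming ports are again numbered at random.

A \emph{mark} is either a word of length $t\in\{0,\dots,T\}$, whose \emph{time} is $t$, or the symbol $\star$, whose time is $T+1$.
There are at most $2\Lambda$ marks.
A cell \emph{shows} $\tau\in\Sigma^t$ if at least $W^2$ of its relays emit $\tau$ in steps $1,\dots,t$.
It shows $\star$ if it contains a leader.
Given the random choices, whether a cell shows a mark of time $t$ is determined by what its nodes receive in steps $1,\dots,t-1$.
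Let $\mu_m(\varphi,o)$ be the expected number of cells of $I_m(\varphi)$ that show the mark $o$.

\begin{lemma}\label{lem:copy}
For $m\geq1$, the number of feeders of $I_m(\varphi)$ that show $o$ is a sum of independent indicators with total mean $Q\mu_{m-1}(\varphi,o)$.
In particular, $\mu_m(\varphi,o)$ is nondecreasing in $m$.
\end{lemma}
\begin{proof}
No arc enters a copy from outside, so different copies evolve independently.
Suppose that $u$ reaches $v$ along at most $T-1$ arcs of $S_{m-1}$.
Every arc entering $u$ has its tail in $U(v)$.
That tail is not $v$, because no cycle has length at most $T$.
Hence $u$ has the same incoming arcs in a copy of $U(v)$ as in $S_{m-1}$.
Under corresponding random choices, the surroundings of the cell $v$ and of its feeder can therefore differ only at nodes from which they are at least $3T$ edges away.
Such a difference has no effect within $T$ steps.
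\end{proof}

Given $m\geq1$ and $\varphi$, call $o$ \emph{rare} if $\mu_m(\varphi,o)<\delta$, and \emph{common} if $\mu_{m-1}(\varphi,o)\geq\delta$.
Call $m$ \emph{critical for} $\varphi$ if some mark is neither.
We record three consequences.
\begin{itemize}
\item[(i)] Each $\varphi$ has at most $2\Lambda$ critical levels, since by monotonicity each mark accounts for at most one.
\item[(ii)] In $I_m(\varphi)$, the probability that some cell shows a rare mark is at most $2\Lambda\delta$.
\item[(iii)] In $I_m(\varphi)$, the probability that some common mark is shown by at most $K$ feeders is at most $2\Lambda\delta$.
\end{itemize}
For (iii), the number of feeders that show a common mark has mean $\lambda\geq4K/\delta$ and variance at most $\lambda$.
By Chebyshev's inequality, it is at most $K$ with probability at most $4/\lambda\leq\delta$.

In a run of $G_m$, let $\Phi$ be the empirical law of the $W^4$ words emitted by the relays of the hub.
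From now on, rare and common refer to $m$ and $\Phi$.
Let $E_0$ be the event that $m$ is critical for $\Phi$.

For $\sigma\in\Sigma^T$, let $\Phi_\sigma$ be the empirical law that results when $b_r$ receives $\sigma$.
It is a function of the tapes of $b_r$ and its relays, and its distribution does not depend on $m$.
In every run, $\Phi$ is one of the $\Lambda$ laws $\Phi_\sigma$.
By (i), the probabilities of $E_0$ in $G_1,\dots,G_{\bar m}$ sum to at most $2\Lambda^2$.
We fix a level $m$ for which
\begin{equation}\label{eq:E0}
\PP(E_0)\leq2\Lambda^2/\bar m\leq p/2 .
\end{equation}

\textbf{Part III. Breaking the feedback.}
Suppose that $z$ prescribes a word in $\Sigma^T$ for each edge in some set of \emph{cut} edges.
In the \emph{forced run}, the head of each cut edge receives the prescribed word, whatever the tail emits.
Induction on the steps gives the following fact.
\begin{itemize}
\item[(F)] Fix all random choices.
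If the tails emit the prescribed symbols in steps $1,\dots,t$ of either the forced or the ordinary run, then every node receives the same symbols in steps $1,\dots,t$ of both runs.
\end{itemize}

In $G_m$ we cut the edge from $a_r$ to $b_r$, the report edges of $R_0,R_1,R_2$, and the broadcast edges into $R_1,R_2$.
These are $\kappa=5T+6$ edges.
Denote the forced system by $G^z$, its probabilities by $\PP_z$, and the word prescribed for $b_r$ by $\sigma$.
Call $z$ \emph{consistent} in a forced run if all the tails emit the prescribed words.
By (F), every event $E$ satisfies
\begin{equation}\label{eq:cut}
\PP(E)\leq\sum_z\PP_z(E\text{ occurs and $z$ is consistent}),
\end{equation}
and the sum has $\Lambda^\kappa$ terms.

In $G^z$ we have $\Phi=\Phi_\sigma$.
Let $y_v$ be the word emitted on the broadcast edge into $a_v$.
We define a system $J^z$ by making two changes to $G^z$.
First, the relays of the hub are wired as in a reference system.
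Second, the broadcast edges start at auxiliary sources, whose words $y_v$ are independent with law $\Phi$ given all other random choices.
Cut edges still deliver the words prescribed by $z$.
Given the tapes of $b_r$ and its relays, the body and $R_0$ evolve in $J^z$ exactly as in $I_m(\Phi)$.

\begin{lemma}\label{lem:dec}
Let $i\in\{1,2\}$.
Consider the words $y_v$, the words delivered on report edges, and the emissions and decisions of all nodes outside $R_{3-i}$.
The joint laws of these data in $G^z$ and $J^z$ are at distance at most $\delta$.
\end{lemma}
\begin{proof}
Condition on the tapes of $b_r$ and its relays.
This fixes the emissions and decisions of these nodes.
For $\tau\in\Sigma^T$, let $c(\tau)$ be the number of hub relays that emit $\tau$, and let $X(\tau)$ be the number of them wired along arc $i$.
The ring $R_{3-i}$ affects nothing outside itself, because its arcs stay inside it and its report edges are cut.
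So, given $y=(y_v)$ and $X$, the listed data have the same law in both systems.
We compare both laws of $(y,X)$ with the law $\pi$ under which all coordinates are independent, $y_v\sim\Phi$, and $X(\tau)\sim\Bin(c(\tau))$.

In $G^z$, the vector $y$ is a sample without replacement, so it is within distance $N^2/W^4$ of an independent sample.
Given $y$, the $X(\tau)$ are independent with laws $\Bin(c(\tau)-k(\tau))$, where $k(\tau)$ counts the vertices with $y_v=\tau$.
With probability at least $1-2N\Lambda/W^2$, every sampled word has $c(\tau)\geq2W^2$, and hence $c(\tau)-k(\tau)\geq W^2$.
In that case, by Lemma~\ref{lem:bin}, replacing each $c(\tau)-k(\tau)$ by $c(\tau)$ changes the law by at most $N/W$.
The distance to $\pi$ is thus at most
\[
N^2/W^4+2N\Lambda/W^2+N/W\leq4N/W .
\]
In $J^z$, the vector $y$ is already an independent sample and is independent of $X$, and only one uniformly chosen relay is left out of the coin tosses.
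The same bound therefore applies.
Finally, $8N/W\leq\delta$.
\end{proof}

The lemma treats $R_1$ and $R_2$ one at a time, because together they could count the relays diverted to broadcast edges.

Define three further events.
\begin{itemize}
\item[$E_1$:] Some cell of the body or of $R_0$ shows a rare mark.
\item[$E_2$:] Some common mark is shown by at most $K$ feeders.
\item[$E_3$:] The word emitted on some report edge has a prefix that the emitting cell does not show.
\end{itemize}
By (ii), (iii) and Lemma~\ref{lem:dec}, each of $\PP_z(E_1)$ and $\PP_z(E_2)$ is at most $(2\Lambda+1)\delta$.

To bound $\PP_z(E_3)$, consider a cell $v\neq r$ in $G^z$.
The wiring of its relays changes the incoming edges only of $a_r$, whose outgoing edge is cut, and of the collectors at the heads of the arcs of $v$.
A path of uncut edges from such a collector back to the cell has at least $3T$ edges.
So the words emitted by the relays of $v$ are independent of which relay has the report edge.
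Fewer than $2\Lambda W^2$ of these words have a prefix that $v$ does not show.
Hence $\PP_z(E_3)\leq2N\Lambda/W^2\leq\delta$.
By \eqref{eq:cut},
\begin{equation}\label{eq:E123}
\PP(E_1\cup E_2\cup E_3)\leq\Lambda^\kappa(4\Lambda+3)\delta .
\end{equation}

\textbf{Part IV. The hub and its two rings.}
For $1\leq t\leq T+1$, let $H_t$ be the event that, on every report edge, the word delivered in steps $1,\dots,t-1$ is shown by some feeder.

\begin{lemma}\label{lem:hub}
Fix $z$, an index $i\in\{1,2\}$, and a mark $o$ of time $t\geq1$.
Let $(A,B)$ be a pair of events of one of two kinds.
\begin{itemize}
\item[(a)] $A$ says that the first $t-1$ symbols emitted by $a_r$ are those of $\sigma$, and that $y_v$ is the word prescribed by $z$ for every $v\in R_i$.
$B$ says that a given cell $u\in\{r\}\cup R_i$ shows $o$, where the decision of $a_r$ is disregarded.
\item[(b)] The mark is $\star$, $A$ says that $a_r$ is a leader, and $B$ is the sure event.
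\end{itemize}
Then $\PP_z(A\cap B\cap H_t\cap\{o\text{ is rare}\})\leq3\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dec}, it suffices to prove the bound $2\delta$ in $J^z$.
Let $\xi$ consist of the tapes of $b_r$ and its relays, the wiring of these relays, and all tapes, wiring and port numbers in $R_i$.
In $J^z$, both $\Phi$ and $B$ are determined by $\xi$.
Let $q$ be the probability of $B$ in $J^z$; we may assume that $q>0$.
Let $g(\varphi)$ be the probability of $A$ in $I_m(\varphi)$.

We first show that, in $J^z$,
\begin{equation}\label{eq:mask}
\PP(A\cap H_t\mid\xi)\leq g(\Phi)+\delta .
\end{equation}
Condition further on all the $y_v$ and on all random choices in the body, except the coins that wire the relays of the feeders.
These coins affect only $a_r$ and $R_0$, and the report edges of $R_0$ are cut.
So the conditioning fixes every word emitted in the body and every word delivered on a report edge.
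In particular, it decides $H_t$.

For $\tau\in\Sigma^{t-1}$, let $Y(\tau)$ count the report edges that deliver $\tau$ in steps $1,\dots,t-1$.
Let $c(\tau)$ count the coin-wired relays of feeders that emit $\tau$ in these steps.
The numbers $X(\tau)$ of those relays that are joined to $a_r$ are independent, with laws $\Bin(c(\tau))$.
Apart from $y_r$, the multiset received by $a_r$ in these steps has counts $X+Y$ in $J^z$.
Under the same conditioning in $I_m(\Phi)$, it has counts $X$.

On $H_t$, we have $c(\tau)\geq W^2-1$ whenever $Y(\tau)>0$.
Also $\sum_\tau Y(\tau)\leq N$.
By Lemma~\ref{lem:bin}, the laws of $X+Y$ and $X$ are then at distance at most $N/W\leq\delta$.
The conditional probability of $A$ is the same function of the received multiset and of $y$ in both systems.
Averaging proves \eqref{eq:mask}.

Next we show that every fixed $\varphi$ satisfies
\begin{equation}\label{eq:prod}
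\mu_m(\varphi,o)\geq q\,g(\varphi).
\end{equation}
In case (b) this is immediate, since $q=1$.
In case (a), take $I_m(\varphi)$, cut the edge from $a_r$ to $b_r$ and the additional edges into $R_i$, and force the words of $z$ on them.
In a reference system nothing flows from $b_r$ or $R_i$ back to $a_r$, so $A$ still has probability $g(\varphi)$.
The event $B$ is now the same function of $\xi$ as in $J^z$, and $A$ does not depend on $\xi$.
Thus $A\cap B$ has probability $q\,g(\varphi)$.
On $A$, the prescribed symbols are emitted in steps $1,\dots,t-1$.
By (F), on $A\cap B$ the cell $u$ also shows $o$ in the ordinary run of $I_m(\varphi)$.
This proves \eqref{eq:prod}.

By \eqref{eq:prod}, $g(\Phi)<\delta/q$ whenever $o$ is rare.
Integrate \eqref{eq:mask} over the event $B\cap\{o\text{ is rare}\}$, which is determined by $\xi$ and has probability at most $q$.
The result is at most $q(\delta/q+\delta)\leq2\delta$.
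\end{proof}

Return to the ordinary run of $G_m$.
Let $E_4$ be the event that none of $E_0,\dots,E_3$ occurs, and yet some cell shows a rare mark.
On $E_4$, choose a shown rare mark $o$ of least time $t$.
The empty word is always shown and so is never rare; hence $t\geq1$.
Since $E_1$ fails, $o$ is shown by a cell of $\{r\}\cup R_1\cup R_2$.

Consider the word carried by a report edge in steps $1,\dots,t-1$.
It is shown by the emitting cell, since $E_3$ fails.
It is not rare, by the choice of $t$.
It is therefore common, since $E_0$ fails, and it is shown by a feeder, since $E_2$ fails.
So $H_t$ occurs.

Consequently, if $E_4$ occurs in $G^z$ and $z$ is consistent, then one of the events bounded in Lemma~\ref{lem:hub} occurs.
Taking $i=1$ for the hub, we need at most $(2T+3)\cdot2\Lambda$ events of kind (a) and one of kind (b).
By \eqref{eq:cut},
\begin{equation}\label{eq:E4}
\PP(E_4)\leq3\Lambda^\kappa\big((4T+6)\Lambda+1\big)\delta .
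\end{equation}

\textbf{Part V. Conclusion.}
Suppose that none of $E_0,\dots,E_4$ occurs.
Then $\star$ is rare or common.
If it is rare, no cell shows it, and there is no leader.
If it is common, more than $K$ feeders show it, and there are more than $K$ leaders.
By \eqref{eq:E0}, \eqref{eq:E123} and \eqref{eq:E4}, the number of leaders lies in $\{1,\dots,K\}$ with probability at most
\[
\frac p2+\Lambda^\kappa\big((12T+22)\Lambda+6\big)\delta\leq\frac p2+37\,T\Lambda^{\kappa+1}\delta\leq p .
\]
This probability is an average over the wiring and port numbers of $G_m$.
Some fixed choice of them therefore satisfies the same bound.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:C}

For the upper bounds, stop Algorithm~\ref{alg} at the time \eqref{eq:time}, which is nondecreasing in $n$.
The first bound follows with $\nu=1$, because $\log\Gamma=O(\log(\varepsilon^{-1}\log n))$ and $h\leq2\lceil\log_M D'\rceil$.
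The asymptotic bound follows because $\nu$ can be arbitrarily large.

For the lower bounds, take a protocol that attains $T=T^*$.
Parts~I and~II are standard symmetry and locality arguments (cf.\ \cite{ItaiRodeh,Kutten}).

\textbf{Part I. Dependence on $\varepsilon$.}
Consider a node with one incoming and one outgoing edge.
For each tape there is exactly one word $x\in\Sigma^T$ such that the node emits $x$ when it receives $x$; it is constructed symbol by symbol.
Classify the tapes by this word and the resulting decision.
There are at most $2M^T$ classes, so two independent tapes fall in the same class with probability at least $1/(2M^T)$.
On the two-node cycle, both nodes then make the same decision.
Hence $\varepsilon\geq1/(2M^T)$.
This gives $T\geq1$ and $\log_M(1/\varepsilon)\leq2T$.

\textbf{Part II. Dependence on $D'$.}
Suppose that $8T+4\leq D'+1$.
Then the directed cycles with $2T+2$ and $8T+4$ nodes are both admissible.
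In either cycle, the decisions of $T+1$ consecutive nodes are the same function of their tapes and those of their $T$ predecessors.
Let $q$ be the probability that such a segment contains a leader.
The shorter cycle consists of two segments, so $q\geq1/3$.
The longer cycle contains four independent segments, so its success probability is at most
\[
(2/3)^4+4(1/3)(2/3)^3=48/81<2/3 .
\]
This contradiction shows that $T>(D'-3)/8$.

\textbf{Part III. Dependence on $n$.}
Apply Theorem~\ref{thm:lower} with $K=1$ and $p=1/2$.
The resulting network has diameter at most $D'$, and the protocol fails on it with probability more than $\varepsilon$.
It must therefore have more than $n$ nodes.
Thus, for an absolute constant $C'\geq1$,
\[
\log n\leq C'M^{2T}\,T^2\log M .
\]
For fixed $M$, this yields $T\geq(\frac12-o(1))\log_M\log n$.
A smaller constant $p$ gives the same conclusion for any fixed positive success probability.
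For arbitrary $M$, the right side is at most $C'M^{4T}$, so $\log_M\log n\leq(4+\log C')T$.
Adding the bounds of the three parts completes the proof.
\hfill$\square$

\end{document}
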